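\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Faster Computation of the Permanent of Block Factorizable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the permanent of an $N\times N$ matrix that is a product of $L$ block diagonal matrices with blocks of size $1$ or $2$. It performs $O(N2^{2L-\frac23L^{1/3}})$ arithmetic operations and stores $O(2^{2L-\frac23L^{1/3}})$ numbers. This improves the time $O(N2^{3L^2})$ of Temme and Wocjan. It also beats the later bound $N4^L\,\mathrm{poly}(L)$ for band matrices by a factor that is superpolynomial in $L$. We write the permanent as an amplitude of a circuit on three registers, and we use the low rank at the edges of the band to keep one register compressed at all times. The exponent $1/3$ is optimal for matrix product methods with local tensors, which we show to require bond dimension $2^{2L-O(L^{1/3})}$. Lowering the base $4$ by any arithmetic algorithm would speed up the exact simulation of general quantum circuits exponentially in the number of qubits.
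\end{abstract}

\section{Introduction}

The permanent of a matrix $A\in M_{N\times N}(\C)$ is the number
\[
\per(A)=\sum_{\pi\in S_N}\prod_{i=1}^N A_{i,\pi(i)} .
\]
Its computation is \#P-hard \cite{Valiant}. Ryser's formula \cite{Ryser} takes $O(N2^N)$ operations. The base $2$ was recently lowered by Curticapean \cite{Curticapean}, and then to $1.9845$ \cite{Rings}. Running times that are polynomial in $N$ are known only for structured matrices.

We are concerned with \emph{block factorizable} matrices. These are the products $A=F_1\cdots F_L$ of block diagonal matrices with blocks of size $1$ or $2$. We call the $F_i$ \emph{layers}. Unitary matrices of this kind describe nearest-neighbor optical circuits of depth $L$. Temme and Wocjan \cite{TW} computed the permanent of a block factorizable matrix with matrix product states, in time $O(N2^{3L^2})$ and space $O(N2^{2L^2})$.

Let us recall which other algorithms apply to this class. A matrix has bandwidth $w$ if $A_{ij}=0$ for $|i-j|>w$, and a product of $L$ layers has bandwidth $L$. Cifuentes and Parrilo \cite{CP} compute the permanent in time $N2^\omega\,\mathrm{poly}(\omega)$ from a tree decomposition of width $\omega$ of the bipartite graph of $A$. For band matrices $\omega=2w$. This gives $N4^L\,\mathrm{poly}(L)$, which is the best earlier bound for block factorizable matrices that we know. It also governs the recent sampling algorithm for shallow optical circuits in \cite{NG}. A transfer matrix algorithm for band matrices is given in \cite{LM}.\footnote{That paper states its running time with the factor $2^w$. By Theorem~\ref{thm:bond}, a transfer matrix for such bands has order at least $2^{2w-o(w)}$, so the exponent has to be understood as the full width of the band.}

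A second line of work exploits rank. Barvinok \cite{Barvinok} treated matrices of fixed rank by working with polynomials in few variables. Anwar \cite{Anwar} extended this to matrices with bounded rank across a tree of cuts. Over $\C$, the exponent of $N$ in these bounds grows with the rank. Finally, the new subexponential algorithms for tensor networks (see \cite{Gaspers}) have bounds that are superpolynomial in the size of the network, and hence in $N$.

Our algorithm uses bandwidth and rank together. Time is the number of arithmetic operations and zero tests. Space is the number of stored scalars, not counting the read-only input.

\bigskip
\noindent{\bf Main result:}
If $A\in M_{N\times N}(\C)$ is a product of $L$ layers, then $\per(A)$ can be computed deterministically in time $O(N2^{2L-\frac23L^{1/3}})$ and space $O(2^{2L-\frac23L^{1/3}})$. It suffices to know $L$ and the entries of $A$.

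\bigskip
The gain over $4^L$ exceeds every power of $L$, although it sets in only for large $L$. Two further results explain its size. Theorem~\ref{thm:bond} shows that a formula for the permanent as a product of matrices, each depending only on nearby blocks, needs dimension $2^{2L-O(L^{1/3})}$ in the worst case. Our algorithm and that of \cite{TW} are both of this type. Theorem~\ref{thm:universal} shows that a circuit on $q$ qubits can be encoded in about $q/2$ layers. An algorithm with time $N^{O(1)}(4-\delta)^L$ would therefore beat the $2^q$ cost of state vector simulation exponentially.

Several ingredients come from earlier work. The description of the permanent by substitutions in polynomials follows \cite{TW}. Section~\ref{sec:circuit} is a blocked form of the standard dynamic program over sets of unmatched vertices, as in \cite{CP}. Storing products of linear forms in a basis of their span is Barvinok's idea. The exponent $1/3$ arises from the same balance as in the work of Donsker and Varadhan \cite{DV} on confined random walks. The new step is to show that all but a small fraction of the sets in the dynamic program have a stretch on which Barvinok's representation is shorter, and that one can convert to it and back without losing the gain.

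\section{The permanent as an amplitude of a circuit on three registers}\label{sec:circuit}

We write $[n]=\{1,\ldots,n\}$ and $(a,b]=\{a+1,\ldots,b\}$. The submatrix of $A$ with rows $I$ and columns $J$ is $A[I,J]$. Entries with an index outside $[N]$ are taken to be zero.

\subsection{Rank at the edges of the band}

\begin{definition}
A lower triangular matrix $B$ is \emph{thin} if $\rank B[I,I]\le\lceil |I|/2\rceil$ for every interval $I$. A matrix $A$ has a \emph{thin band of width $w$} if it has bandwidth $w$ and, for every interval $I$ with $|I|\le w$, both $A[I,I+w]$ and $A^\tp[I,I+w]$ have rank at most $\lceil |I|/2\rceil$.
\end{definition}

The two submatrices in this definition are lower triangular, and so they are thin. A thin band of width $w$ is also a thin band of width $w+1$. Indeed, the first row and the last column of $A[I,I+w+1]$ vanish, and what remains is $A[I',I'+w]$ with $|I'|=|I|-1$.

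\begin{lemma}\label{lem:thin}
A product of $L$ layers has a thin band of width $L$.
\end{lemma}

\begin{proof}
Each layer has bandwidth $1$, so the product has bandwidth $L$. Let $I=(a,p]$ with $|I|\le L$. Let $\rho_t(q)$ be the rank of the submatrix of $F_1\cdots F_t$ with rows $\le p$ and columns $>q$. We claim that
\[
\rho_t(q)\le\rho_{t-1}(q-1)\qquad\mbox{and}\qquad \rho_t(q)\le\rho_{t-1}(q+1)+1 .
\]
The first inequality holds because $F_t$ has bandwidth $1$. For the second, suppose that $F_t$ has no block on $\{q,q+1\}$. Then $\rho_t(q)\le\rho_{t-1}(q)\le\rho_{t-1}(q+1)+1$. If it has such a block, then it has none on $\{q+1,q+2\}$, and $\rho_t(q)\le\rho_t(q+1)+1\le\rho_{t-1}(q+1)+1$.

Put $k=\lceil|I|/2\rceil$. Using the second inequality $k$ times and the first $L-k$ times gives
\[
\rank A[I,I+L]\le\rho_L(a+L)\le k+\rho_0(a+2k)=k,
\]
since $a+2k\ge p$. The same argument applies to $A^\tp$, which is also a product of $L$ layers.
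\end{proof}

The algorithm uses no other property of the factorization.

\subsection{The circuit}

Let $A$ have a thin band of width $w=3s$, and put $n=2s$. A \emph{register} is a copy of the space $\cH$ with basis $\ket S$, $S\subseteq[n]$. We identify $\ket S$ with the monomial $X^S=\prod_{i\in S}X_i$. For an $n\times n$ matrix $B$, define
\[
\widehat B\ket S=\sum_{|S'|=|S|}\per\big(B[S,S']\big)\ket{S'} .
\]
Equivalently, $\widehat B$ substitutes $X_i\mapsto\sum_jB_{ij}X_j$ and deletes all monomials that contain a square.

The permanent is the total weight of the perfect matchings in the bipartite graph of $A$. We divide the vertices into groups. Group $t$ consists of the indices in $J_t=((t-2)s,\,ts]$, taken as rows if $t$ is even and as columns if $t$ is odd. We number the elements of $J_t$ by $[n]$, and let $V_t\subseteq[n]$ correspond to $J_t\cap[N]$. Then $V_t$ is empty unless $1\le t\le\tau$, where $\tau=\lceil N/s\rceil+1$.

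For $t,t'$ of opposite parity, the edge weights between the two groups form the matrix $W_{t,t'}$. It equals $A[J_t,J_{t'}]$ for even $t$ and $A^\tp[J_t,J_{t'}]$ for odd $t$. It vanishes if $|t-t'|\ge5$, so group $t$ is joined only to the groups $t\pm1$ and $t\pm3$. Since $J_{t+3}=J_t+w$, the matrix $B_t=W_{t,t+3}$ is thin.

Let $\partial_i\ket S=\ket{S\setminus\{i\}}$ if $i\in S$, and $\partial_i\ket S=0$ otherwise. With $\triangle$ denoting symmetric difference, define the gates
\[
E_t=\prod_{i,j\in[n]}\Big(1+(W_{t,t+1})_{ij}\,\partial_i\otimes\partial_j\Big)
\qquad\mbox{and}\qquad
\sigma_t\ket S=\ket{S\,\triangle\,V_t}.
\]
\emph{Step $t$} acts on three registers named $t,t+1,t+2$. It applies $E_t$ to the registers $t$ and $t+1$. It then applies $\sigma_{t+3}\widehat B_t$ to register $t$ and renames this register $t+3$.

\begin{lemma}\label{lem:circuit}
If the steps $t=-2,-1,\ldots,\tau$ are applied to $\ket{\emptyset,\emptyset,\emptyset}$, then the coefficient of $\ket{\emptyset,\emptyset,\emptyset}$ in the result is $\per(A)$.
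\end{lemma}

\begin{proof}
Consider the matchings that cover all groups before $t$ and in which each edge has an endpoint in one of these groups. We claim that, before step $t$, the coefficient of $\ket{S_0,S_1,S_2}$ is the total weight of those that leave exactly $S_0\subseteq V_t$, $S_1\subseteq V_{t+1}$ and $S_2\subseteq V_{t+2}$ uncovered.

This holds for $t=-2$. To extend such a matching, we have to match $S_0$ into the groups $t+1$ and $t+3$, the latter being still untouched. Since $\partial_i^2=0$, the gate $E_t$ sums over all partial matchings between $S_0$ and $S_1$ and removes their endpoints. Then $\widehat B_t$ matches the rest of $S_0$ into $V_{t+3}$ and records the covered set, which $\sigma_{t+3}$ replaces by its complement in $V_{t+3}$. This proves the claim for $t+1$. The case $t=\tau+1$ is the lemma.
\end{proof}

\section{Compression of a register}

The state of the circuit has $2^{3n}=4^w$ coordinates, so a direct evaluation only recovers the known bound. We now show that, for thin $B$, the map $\widehat B$ factors through a much smaller space, and that both factors can be applied quickly. Fix an integer $K\ge1$.

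\begin{definition}
The \emph{deficit} of a set $S$ on an interval $I$ is $|I|-2|S\cap I|$. The set $S$ is \emph{sparse on $I$} if its deficit is at least $2K$ on $I$ and is nonnegative on every initial and every final segment of $I$. A set $S\subseteq[n]$ is \emph{dense} if it is sparse on no interval $I\subseteq[n]$.
\end{definition}

Being sparse on $I$ depends only on $S\cap I$, and it is preserved when elements are removed.

\begin{lemma}\label{lem:dense}
The number of dense sets is at most $2^n\sqrt{2K}\,\exp\!\big(-\frac{\pi^2n}{2(4K+1)^2}\big)$.
\end{lemma}

\begin{proof}
Suppose that $S$ has deficit at least $2K$ on some interval. Then $S$ is sparse on a shortest such interval, since an initial or final segment of negative deficit could be removed. Hence all deficits of a dense set are smaller than $2K$.

Let $y_i$ be the largest deficit of $S$ on an interval $(a,i]$ with $0\le a\le i$. Then $y_0=0$. Moreover, $y_i=y_{i-1}+1$ for $i\notin S$, and $y_i=\max(y_{i-1}-1,0)$ for $i\in S$. So a dense set is determined by a walk of length $n$, starting at $0$, on the path $0,1,\ldots,2K-1$ with a loop at $0$.

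Put $\theta=\pi/(4K+1)$. The adjacency matrix of this graph is symmetric and nonnegative, and it has the positive eigenvector $\big(\cos((y+\frac12)\theta)\big)_y$ with eigenvalue $2\cos\theta$. This eigenvalue is therefore its norm. By the Cauchy--Schwarz inequality there are at most $\sqrt{2K}(2\cos\theta)^n$ walks. Finally, $\cos\theta\le e^{-\theta^2/2}$.
\end{proof}

In the next lemma, the condition on the whole interval produces the saving. The conditions on the segments keep the intermediate results small. We use that a polynomial of degree at most $d$ in $r$ variables has $\binom{r+d}{d}\le2^{r+d}$ coefficients.

\begin{lemma}\label{lem:sparse}
Let $B$ be a thin matrix of size $u\ge 2K$, and let $\mathcal K$ be the span of the $\ket U$ with $U\subseteq[u]$ sparse on $[u]$. There are linear maps $P:\mathcal K\to\C^{2^{u-K}}$ and $Q:\C^{2^{u-K}}\to\C^{2^u}$ such that $QP=\widehat B$ on $\mathcal K$. Each can be applied in time $O(u^22^u)$.
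\end{lemma}

\begin{proof}
Let $\ell_i=\sum_{j\le i}B_{ij}X_j$. The \emph{last variable} of a nonzero linear form is the variable of largest index that occurs in it. Go through $\ell_1,\ldots,\ell_u$ in order. As long as the current form has the same last variable as a form kept earlier, cancel this variable with a multiple of that form. Keep the result if it is nonzero. In $O(u^3)$ operations we obtain a basis $z_1,\ldots,z_r$ of the span of the $\ell_i$ with distinct last variables. It has two properties for every $k$.
\begin{enumerate}
\item[(a)] The forms $\ell_1,\ldots,\ell_k$ are combinations of the first $\rank B[[k],[k]]\le\lceil k/2\rceil$ basis elements.
\item[(b)] Let $z_j^{(k)}$ be $z_j$ with $X_1,\ldots,X_k$ set to zero. The nonzero $z^{(k)}_j$ have distinct last variables, so they are linearly independent. Their number is thus the rank of the last $u-k$ columns of $B$. Since $B$ is lower triangular and thin, it is at most $\lceil(u-k)/2\rceil$.
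\end{enumerate}

\emph{The map $P$.} We send $\sum_Uc_U\ket U\in\mathcal K$ to
\[
p=\sum_Uc_U\prod_{i\in U}\ell_i ,
\]
written as a polynomial in $z_1,\ldots,z_r$. Its degree is at most $\lfloor u/2\rfloor-K$, and $r\le\lceil u/2\rceil$. So it has at most $2^{u-K}$ coefficients. To compute it, define for $U'\subseteq(k,u]$
\[
p_{k,U'}=\sum_{U:\;U\cap(k,u]=U'}c_U\prod_{i\in U\cap[k]}\ell_i .
\]
Then $p_{0,U}=c_U$ and $p_{u,\emptyset}=p$, and
\[
p_{k,U'}=p_{k-1,U'}+\ell_k\,p_{k-1,U'\cup\{k\}}.
\]
By the condition on initial segments, $p_{k,U'}$ has degree at most $\lfloor k/2\rfloor$. By (a) it has at most $2^k$ coefficients. Level $k$ of the recursion thus holds at most $2^u$ numbers and costs $O(u2^u)$ operations.

\emph{The map $Q$.} We have to extract the coefficients of the square-free monomials in $X_1,\ldots,X_u$ from $p$. For $S\subseteq[k]$, let $q_{k,S}\in\C[X_{k+1},\ldots,X_u]$ be the coefficient of $X^S$ when $p$ is viewed as a polynomial in $X_1,\ldots,X_k$. Then $q_{0,\emptyset}=p$, and the $q_{u,S}$ are the desired numbers. For $S\subseteq[k-1]$ we have
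\[
q_{k,S}=q_{k-1,S}\Big|_{X_k=0},\qquad
q_{k,S\cup\{k\}}=\frac{\partial q_{k-1,S}}{\partial X_k}\Big|_{X_k=0}.
\]
We store $q_{k,S}$ as a polynomial in the nonzero $z_j^{(k)}$. By the chain rule, $\partial/\partial X_k$ acts as a known linear combination of the derivatives with respect to the $z_j^{(k-1)}$. Setting $X_k=0$ renames $z_j^{(k-1)}$ as $z_j^{(k)}$, or replaces it by zero.

Only the $\ell_i$ with $i>k$ involve $X_{k+1},\ldots,X_u$. By the condition on final segments, $q_{k,S}$ therefore has degree at most $\lfloor(u-k)/2\rfloor$. By (b) it has the same degree in the $z_j^{(k)}$, and at most $2^{u-k}$ coefficients. Again each level holds at most $2^u$ numbers and costs $O(u2^u)$ operations. To define $Q$ on all inputs, we discard at each level the terms above this degree bound. This is a linear operation, and it has no effect on the image of $P$.
\end{proof}

\begin{lemma}\label{lem:compress}
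For every thin $n\times n$ matrix $B$ there are linear maps $P:\cH\to\C^D$ and $Q:\C^D\to\cH$ with $QP=\widehat B$, where
\[
D\le\eta\,2^n,\qquad \eta=n^22^{-K}+\sqrt{2K}\,\exp\Big(-\frac{\pi^2n}{2(4K+1)^2}\Big).
\]
Given $B$, each can be applied in time $O(n^42^n)$ and space $O(n^22^n)$.
\end{lemma}

\begin{proof}
For an interval $I=(a,b]$, the substitution $X_i\mapsto\sum_jB_{ij}X_j$ can be carried out in three stages.
\begin{enumerate}
\item For $i=1,\ldots,a$ in increasing order, substitute $X_i\mapsto\sum_{j\le i}B_{ij}X_j$. Then, for each $i\in I$, substitute $X_i\mapsto X_i+\sum_{j\le a}B_{ij}X_j$.
\item Substitute $X_i\mapsto\sum_{j\in I}B_{ij}X_j$ for all $i\in I$ simultaneously.
\item For $i=b+1,\ldots,n$ in increasing order, substitute $X_i\mapsto\sum_{j\le i}B_{ij}X_j$.
\end{enumerate}
When applied to a square-free monomial, each of these substitutions creates squares only of variables that no later substitution changes. So monomials with a square may be deleted as soon as they appear. This gives
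\[
\widehat B=R''_I\,\big(\widehat{B[I,I]}\otimes1\big)\,R'_I ,
\]
where $R'_I$ and $R''_I$ are stages 1 and 3, and the identity acts on the variables outside $I$. Substituting for one variable costs $O(n2^n)$, so $R'_I$ and $R''_I$ cost $O(n^22^n)$. Taking $I$ empty gives the same bound for $\widehat B$ itself.

Every $\ket U$ that occurs in $R'_I\ket S$ satisfies $U\cap I\subseteq S\cap I$. Hence, if $S$ is sparse on $I$, so is $U$.

Assign to each set that is not dense the first interval, in some fixed order, on which it is sparse. This takes time $O(n^3)$ per set. Each $v\in\cH$ then splits as $v=v_0+\sum_Iv_I$, where $v_0$ is supported on the dense sets and $v_I$ on the sets assigned to $I$. Let $P_I,Q_I$ be the maps of Lemma~\ref{lem:sparse} for the thin matrix $B[I,I]$. Define
\[
Pv=\Big(v_0,\;\big((P_I\otimes1)R'_Iv_I\big)_I\Big),\qquad
Q\big(v_0,(x_I)_I\big)=\widehat Bv_0+\sum_IR''_I(Q_I\otimes1)x_I .
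\]
Then $QPv=\widehat Bv$. There are at most $n^2$ intervals. Each contributes $2^{|I|-K}2^{n-|I|}=2^{n-K}$ coordinates and $O(n^22^n)$ operations. Lemma~\ref{lem:dense} bounds the number of coordinates of $v_0$.
\end{proof}

\section{The algorithm and its time and space complexity}

Let $\widehat B_t=Q_tP_t$ be the factorization of Lemma~\ref{lem:compress}. Table~\ref{alg} gives the algorithm.

\begin{table}[!hbt]
\begin{algorithmic}[1]
\Procedure{Permanent}{$A$ with a thin band of width $w=3s$}
\State $\ket\psi\gets\ket\emptyset\otimes P_{-4}\ket\emptyset\otimes P_{-3}\ket\emptyset$, on the registers $-2,-1,0$;
\For{$t=-2$ to $\tau$}
\State apply $\sigma_{t+1}Q_{t-2}$ to register $t+1$;
\State apply $E_t$ to the registers $t$ and $t+1$;
\State apply $P_t$ to register $t$ and rename it $t+3$;
\EndFor
\State \Return $\big(\bra\emptyset\otimes\bra\emptyset Q_{\tau-1}\otimes\bra\emptyset Q_\tau\big)\ket\psi$;
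\EndProcedure
\end{algorithmic}
\caption{Evaluation of the circuit with at least one compressed register at all times.}
\label{alg}
\end{table}

The register that is renamed in step $t$ plays no part in step $t+1$. We therefore apply only the first factor $P_t$ of $\widehat B_t$ right away, and we postpone $Q_t$ until the register is needed in step $t+2$. By then, another register has been compressed in step $t+1$. The full state with $4^w$ coordinates is never formed.

\begin{theorem}\label{thm:main}
If $A\in M_{N\times N}(\C)$ has a thin band of width $w\ge1$, then $\per(A)$ can be computed from $w$ and the entries of $A$ in time $O(N2^{2w-\frac23w^{1/3}})$ and space $O(2^{2w-\frac23w^{1/3}})$. These bounds hold with $w=L$ for every product of $L$ layers, given by its entries or by its layers.
\end{theorem}

\begin{proof}
Increasing $w$ by at most $2$ changes the bounds by a constant factor, so assume $w=3s$.

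Maps on different registers commute. Also $\sigma_{t+3}Q_tP_t\ket\emptyset=\ket\emptyset$ for $t=-4,-3$, and $\sigma_{\tau+2}$ and $\sigma_{\tau+3}$ are the identity. So the algorithm returns the amplitude of Lemma~\ref{lem:circuit}, which is $\per(A)$.

Choose $K=\lceil\kappa\rceil$, where
\[
\kappa=\Big(\frac{\pi^2n}{32\ln2}\Big)^{1/3}=\gamma w^{1/3},\qquad \gamma=\Big(\frac{\pi^2}{48\ln2}\Big)^{1/3}.
\]
Then
\[
\frac{\pi^2n}{2(4K+1)^2}\ge\frac{\kappa^3\ln2}{(\kappa+5/4)^2}\ge\Big(\kappa-\frac52\Big)\ln2 ,
\]
and hence $\eta=O(n^22^{-\kappa})$. In particular $D=O(2^n)$.

Throughout iteration $t$, register $t+2$ has dimension $D$. The state therefore has $O(4^nD)=O(\eta4^w)$ coordinates. Lines 4 and 6 each call a procedure of Lemma~\ref{lem:compress} once for each of the $2^nD$ basis states of the other two registers. Line 5 applies $n^2$ factors, each in time $O(4^nD)$. So one iteration costs $O(n^4\eta4^w)$. The same bound covers the first and the last line, if we treat one register at a time.

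There are $O(N)$ iterations. The time is thus $O(Nw^62^{2w-\gamma w^{1/3}})$ and the space is $O(w^22^{2w-\gamma w^{1/3}})$. Since $\gamma^3>0.2966>8/27$, we have $\gamma>2/3$, and this absorbs every fixed power of $w$.

The last statement follows from Lemma~\ref{lem:thin}. If the layers are given, each iteration computes the $O(L)$ rows of $A$ that it needs, at a cost of $O(L^2)$ each.
\end{proof}

The proof is valid over any field.

\section{Limits to further improvement}

\subsection{A family of circuits with large transfer matrices}

Let $G$ be a $2m\times2m$ matrix. Split its rows into the linear forms
\[
\lambda_i(x)=\sum_{t=1}^mG_{i,2t-1}x_t\qquad\mbox{and}\qquad\mu_i(y)=\sum_{t=1}^mG_{i,2t}y_t .
\]
Define a matrix $\Gamma(G)$, indexed by the exponent vectors $a,b\in\mathbb N^m$ of degree $m$, by
\[
f_G(x,y)=\sum_{U\subseteq[2m],\,|U|=m}\;\prod_{i\in U}\lambda_i(x)\prod_{i\notin U}\mu_i(y)
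=\sum_{a,b}\Gamma(G)_{ab}\,\frac{x^a}{\sqrt{a!}}\,\frac{y^b}{\sqrt{b!}},
\]
where $a!=\prod_ta_t!$. We write $\one=(1,\ldots,1)$.

\begin{lemma}\label{lem:chain}
Let $m$ be even, and let $G_1,\ldots,G_{2c-1}$ be $2m\times2m$ matrices, each a product of $d$ layers. Let $\Pi$ be the product of $m$ layers of size $N=2mc$ that alternately swap all pairs $(1,2),(3,4),\ldots$ and all pairs $(2,3),(4,5),\ldots$. Then
\[
A=(I_m\oplus G_2\oplus G_4\oplus\cdots\oplus G_{2c-2}\oplus I_m)\;\Pi\;(G_1^\tp\oplus G_3^\tp\oplus\cdots\oplus G_{2c-1}^\tp)
\]
is a product of $m+2d$ layers, and
\[
\per(A)=\bra\one\,\Gamma(G_1)\,\Gamma(G_2)^\tp\,\Gamma(G_3)\cdots\Gamma(G_{2c-2})^\tp\,\Gamma(G_{2c-1})\,\ket\one .
\]
\end{lemma}

\begin{proof}
As in \cite{TW}, we apply the substitutions $X_i\mapsto\sum_jF_{ij}X_j$ for the three factors $F$, from left to right, to $X_1\cdots X_N$. The coefficient of $X_1\cdots X_N$ in the result is $\per(A)$.

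The first factor turns the variables of $G_{2k}$ into $\prod_i(\lambda_i(x)+\mu_i(y))$, where $x$ and $y$ are the variables at its odd and even positions. Next, $\Pi$ moves odd positions by $m$ to the right and even positions by $m$ to the left. So the $x$-variables of $G_{2k}$ become those of $G_{2k+1}$, and its $y$-variables become those of $G_{2k-1}$. At the left end, an even $i\le m$ is reflected to $m+1-i$, and the right end is symmetric. Hence the first copy of $I_m$ supplies the monomial $x^\one$ to $G_1$, and the last one supplies $y^\one$ to $G_{2c-1}$.

A block $G^\tp$ of the third factor that receives $x^ay^b$ contributes zero unless the total degree is $2m$. Starting from the left end, this forces every exponent vector to have degree $m$. The contribution is then the permanent of $G$ with its columns repeated according to $a$ and $b$. This equals $a!\,b!$ times the coefficient of $x^ay^b$ in $f_G$. Sharing each factorial equally between the two blocks that it connects gives the formula.
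\end{proof}

We use a theorem of Panova \cite{Panova}: a permutation matrix of bandwidth $k\ge 1$ is a product of at most $2k-1$ permutation matrices of bandwidth $1$.

\begin{lemma}\label{lem:rank}
For $m\ge2$ and $h\ge3$ there is a nonnegative real $2m\times2m$ matrix $G$ that is a product of $4h+2$ layers, has $G_{ij}>0$ for $|i-j|\le1$, and satisfies
\[
\rank\Gamma(G)\ge\frac1h\Big(2\cos\frac{\pi}{2h-2}\Big)^{2m-2}.
\]
\end{lemma}

\begin{proof}
Take $4h+2$ layers with blocks alternately on $(1,2),(3,4),\ldots$ and on $(2,3),(4,5),\ldots$, and regard their entries as variables. Call an $m$-subset $U\subseteq[2m]$ \emph{balanced} if $\big|2|U\cap[i]|-i\big|\le h$ for all $i$. The $t$-th elements of such a set and of its complement are within $h$ of $2t$. So the permutation that maps $U$ increasingly onto the odd positions, and its complement increasingly onto the even ones, has bandwidth $h+1$. A permutation of bandwidth $1$ fits into two of our layers. By Panova's theorem, this permutation is therefore a value of $G$.

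It follows that the determinant of $(\lambda_i)_{i\in U}$ is a nonzero polynomial in the entries of the layers. Exchanging odd and even shows the same for $(\mu_i)_{i\in U}$. Choose positive entries for which all these determinants are nonzero.

Let $\mathcal S$ be the family of $(m-1)$-subsets $S\subseteq(2,2m]$ with $\big|2|S\cap(2,i]|-(i-2)\big|\le h-2$ for $2\le i\le 2m$. It is closed under $S\mapsto\bar S=(2,2m]\setminus S$. Its members correspond to the closed walks of length $2m-2$ from the center of a path with $2h-3$ vertices. The largest eigenvalue of this path is $2\cos\frac\pi{2h-2}$, and its unit eigenvector has squared central entry $1/(h-1)$. The other eigenvalues contribute nonnegative terms, because the length is even. So $|\mathcal S|$ is at least the bound in the lemma.

For $S\in\mathcal S$ and $j\in[2m]\setminus S$, the set $S\cup\{j\}$ is balanced. Hence there is a point $y_S$ at which $\mu_i$ vanishes exactly for $i\in S$. Likewise, there is a point $x_S$ at which $\lambda_i$ vanishes exactly for $i\in\bar S$. A term $U$ of $f_G(x_S,y_{S'})$ is nonzero only if $S'\subseteq U\subseteq S\cup\{1,2\}$, which implies $S'=S$. So the matrix $\big(f_G(x_S,y_{S'})\big)_{S,S'\in\mathcal S}$ is diagonal, with entries
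\[
\big(\lambda_1(x_S)\mu_2(y_S)+\lambda_2(x_S)\mu_1(y_S)\big)\prod_{i\in S}\lambda_i(x_S)\prod_{i\in\bar S}\mu_i(y_S).
\]
Now add $\epsilon$ times row $2$ of $G$ to row $1$, keeping the points fixed. This changes only one block of the first layer. The matrix stays diagonal, and the first bracket increases by $2\epsilon\lambda_2(x_S)\mu_2(y_S)\ne0$. For all but finitely many $\epsilon>0$, every diagonal entry is then nonzero. Thus $\rank\Gamma(G)\ge|\mathcal S|$.
\end{proof}

\subsection{The bond dimension}

Fix $N$, the positions of the blocks in $L$ layers, an interval of $g\ge1$ positions, and the entries of all blocks that meet this interval. Regard the entries $\alpha$ of the blocks to its left and the entries $\beta$ of the blocks to its right as variables. The \emph{bond dimension} is the least $\chi$ for which
\[
\per(A)=\sum_{k=1}^\chi\varphi_k(\alpha)\,\varphi'_k(\beta)
\]
with arbitrary functions $\varphi_k,\varphi'_k$. Let $\chi(L,g)$ be its supremum over all these choices.

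Suppose that a method writes $\per(A)$ as a matrix product $M_1\cdots M_N$, where $M_k$ depends only on the blocks within some distance of position $k$. This distance may be any function of $L$. Then the method needs matrices of dimension at least $\chi(L,g)$ for a suitable $g$.

\begin{theorem}\label{thm:bond}
There is a constant $C$ such that $\chi(L,g)\ge2^{2L-CL^{1/3}}$ for all $L$ and $g$, and $\chi(L,g)=O(2^{2L-\frac23L^{1/3}})$ for $g\ge CL$.
\end{theorem}

\begin{proof}
Iteration $t$ in Table~\ref{alg} depends only on the blocks within distance $O(L)$ of $ts$. If $g\ge CL$, the state in the middle of the interval depends only on $\alpha$. The rest of the algorithm is a linear functional that depends only on $\beta$. This proves the upper bound.

For the lower bound we may assume that $L$ is large. Let $h=\lceil L^{1/3}\rceil$, and let $m$ be the largest even number with $m+8h+4\le L$. Take $G$ from Lemma~\ref{lem:rank}, and put $\Gamma=\Gamma(G)$ and $T=\Gamma\Gamma^\tp$. Then
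\[
\log_2\rank\Gamma\ge2m-2-\log_2h-O(m/h^2)=2L-O(L^{1/3}).
\]
Apply Lemma~\ref{lem:chain} with $c=2p+k+1$, adding an identity layer if necessary. Let all $G_j$ equal $G$, except that the odd columns of $G_{2p}$ are multiplied by variables $\alpha_1,\ldots,\alpha_m$, and those of $G_{2p+2k}$ by $\beta_1,\ldots,\beta_m$. Choose $k$ so that at least $g$ positions separate these two copies. We obtain
\[
\per(A)=\sum_{a,a'}\alpha^a\,u_a\,(T^k)_{aa'}\,v_{a'}\,\beta^{a'},\qquad u=T^p\ket\one,\quad v=T^p\,\Gamma\ket\one .
\]
Distinct monomials are linearly independent functions. So the bond dimension is at least the rank of the matrix $\big(u_a(T^k)_{aa'}v_{a'}\big)$. Since $\Gamma$ is real, $\rank T^k=\rank\Gamma$. It remains to choose $p$ such that $u_a,v_a>0$ for every nonzero row $a$ of $\Gamma$.

All coefficients are nonnegative and no $\mu_i$ is zero. So row $a$ is nonzero exactly when $x^a$ occurs in $\lambda_U=\prod_{i\in U}\lambda_i$ for some $m$-subset $U$. If $x^a$ and $x^{a'}$ occur in the same $\lambda_U$, then $T_{aa'}>0$. The forms $\lambda_i$ and $\lambda_{i+1}$ share a variable. Hence $\lambda_U$ and $\lambda_{U'}$ share a monomial whenever $U'$ arises from $U$ by moving one element by one place. Such moves connect all $m$-subsets. On the nonzero rows, $T$ is therefore irreducible with positive diagonal, and $T^p$ is positive there for large $p$. Finally, the term in which $U$ is the set of odd numbers shows that $\Gamma_{\one\one}>0$. This gives $u_a,v_a>0$.
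\end{proof}

\subsection{Encoding general circuits}

Theorem~\ref{thm:bond} concerns one class of methods. The following reduction applies to all algorithms in our arithmetic model, with fixed complex constants allowed. Its gates are built from ancilla photons and postselection, following the idea of Knill, Laflamme and Milburn \cite{KLM}. Sums of powers of linear forms are used in a similar way in \cite{Aralov} to prepare states.

\begin{theorem}\label{thm:universal}
Fix $\varepsilon>0$. Given a circuit $\mathcal U$ of arbitrary complex two-qubit gates on $q$ qubits, one can compute, with polynomially many arithmetic operations, a product $A$ of $L\le(1+\varepsilon)q/2+O_\varepsilon(1)$ layers of polynomial size such that $\per(A)=\bra{0\cdots0}\mathcal U\ket{0\cdots0}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rank} with a large $h$ and then a large even $m_0$, both depending only on $\varepsilon$. This gives a matrix $G_0$ such that $\Gamma_0=\Gamma(G_0)$ has rank at least $2^\nu$ for an integer $\nu\ge2m_0/(1+\varepsilon)$. The matrix $T_0=\Gamma_0\Gamma_0^\tp$ is invertible on its image $\mathcal I$. We encode $\nu$ qubits in a subspace of $\mathcal I$.

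Let $k=\max(2,\lceil q/\nu\rceil)$ and $G=I_{2M}\oplus G_0^{\oplus k}$, where $M$ is an even constant fixed below. We call the first $M$ of the $x$-variables $\xi_1,\ldots,\xi_M$. The others form $k$ \emph{lanes} of $m_0$ variables each. Identify $\ket a$ with $x^a/\sqrt{a!}$. Both $\Gamma(G)$ and its transpose annihilate a basis state unless its first $M$ exponents equal $1$. On the remaining states with degree $m_0$ in each lane, they act as $\Gamma_0^{\otimes k}$ and its transpose.

If a matrix $H$ acts only on the odd coordinates, then $\Gamma(GH)=\Phi_H\Gamma(G)$, where $\Phi_H$ is the corresponding substitution in the $x$-variables. We use two kinds of $H$. The first exchanges two adjacent lanes. The second acts on the $\xi_j$ and on the variables $x_t$ of the first two lanes by
\[
x_t\mapsto\sum_{j=1}^Mu_{jt}\,\xi_j,\qquad \xi_j\mapsto\xi_j+v_j(x),
\]
with linear forms $v_j$. Both kinds act on a constant number of consecutive coordinates. By Gaussian elimination they are products of a constant number of layers.

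Put $e=2m_0$ and $u_j(\zeta)=\sum_tu_{jt}\zeta_t$. For $H$ of the second kind and a form $p(x)$ of degree $e$, the coefficient of $\xi_1\cdots\xi_M$ in $\Phi_H(\xi_1\cdots\xi_M\,p)$ is
\[
\sum_{J\subseteq[M],\,|J|=e}\;\Big(\prod_{j\in J}v_j(x)\Big)\Big(\prod_{j\in J}u_j(\partial_x)\Big)\,p .
\]
The symbol of this differential operator is the part of bidegree $(e,e)$ of $\prod_j\big(1+v_j(x)u_j(\zeta)\big)$. Every linear operator on forms of degree $e$ has a symbol of this bidegree. The space of these symbols has a basis of products $v(x)^eu(\zeta)^e$, and
\[
\prod_{\omega^e=1}(1-\omega\vartheta\,vu)=1-\vartheta^ev^eu^e .
\]
The polynomials $(z+i)^e$ with $0\le i\le e$ span all polynomials in $z$ of degree at most $e$. So there are constants $c_i$ with $z=-\sum_{i=0}^e\big(c_i(z+i)\big)^e$ for every $z$. Using $e(e+1)$ indices $j$ for each basis element, we can thus give it any desired coefficient $z$. This fixes $M$, and it realizes every linear operator on the first two lanes.

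Now apply Lemma~\ref{lem:chain} with $G$ at the even places and matrices $GH$ at the odd places. With $T=T_0^{\otimes k}$ we obtain
\[
\per(A)=\bra\one\,O_rTO_{r-1}T\cdots TO_0\,\Gamma_0^{\otimes k}\ket\one ,
\]
where each $O_j$ is an exchange of adjacent lanes or an arbitrary operator on the first two lanes. If $O'_j$ is an operator of one of these two kinds on $\mathcal I^{\otimes k}$, then so is $O_j=T^jO'_jT^{-j}$. With this choice,
\[
\per(A)=\bra\one\,T^r\,O'_r\cdots O'_0\,\Gamma_0^{\otimes k}\ket\one .
\]
Since $(\Gamma_0)_{\one\one}>0$, the vector $\Gamma_0\ket\one\in\mathcal I$ and the functional $\bra\one T_0^r$ on $\mathcal I$ are nonzero. One operator on each lane at the start, and one at the end, turn them into the encoded $\ket{0\cdots0}$ and $\bra{0\cdots0}$. Each of these operators, and each gate of $\mathcal U$, needs $O(k)$ exchanges to bring its lanes to the front and back. So $r$ and $N$ are polynomial. The number of layers is $km_0+O_\varepsilon(1)\le(1+\varepsilon)q/2+O_\varepsilon(1)$.
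\end{proof}

Suppose that the permanent of a product of $L$ layers could be computed in time $N^{O(1)}(4-\delta)^L$ for some $\delta>0$. Taking $\varepsilon$ small, we could then compute an amplitude of any polynomial-size circuit on $q$ qubits with $O((2-\delta')^q)$ arithmetic operations, for a fixed $\delta'>0$. We know of no such algorithm.

\section{Conclusions}

The edges of the band of a block factorizable matrix have at most about half the rank that the bandwidth allows. We have turned this into an algorithm with time $O(N2^{2L-\frac23L^{1/3}})$ and space independent of $N$. We have also shown that the bond dimension across long intervals is $2^{2L-\Theta(L^{1/3})}$. For local matrix product methods, only the constant in front of $L^{1/3}$ thus remains to be determined.

Theorem~\ref{thm:universal} ties the base $4$ to the simulation of general circuits, but it loses a factor $1+\varepsilon$ in the number of layers. It would be interesting to reduce this loss to an additive term $O(q^{1/3})$. That would give evidence that the exponent $1/3$ is optimal for all algorithms.

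\end{document}
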